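# A Polynomial Kleene Theorem for Second-Order Complex Event Logic with One Binary Predicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-Order Complex Event Logic (SO-CEL for short) describes patterns in data streams by combining regular operators with filters over sets of events. Grez, Riveros, Ugarte and Vansummeren proved a Kleene theorem for it: with unary filters, the logic captures unary complex event automata under their ∗-semantics, and an extension captures these automata in general. Their translation from automata to formulas is exponential, as it must be for regular expressions. Richer filters seem unlikely to help, since no filter can pass a state from one iteration of a Kleene closure to the next.

In this paper, we show that both translations become polynomial if the formula may use auxiliary variables and one binary predicate. This predicate ignores the data and only says that one of two sets is empty. We also show the limits of this improvement. One automaton with $n$ states needs SO-CEL formulas of size $2^{\Omega(n)}$ under unary filters, and $n$ nested Kleene closures under arbitrary filters. Our main tool is a polynomial bound on the cost of decomposing a run into concatenations and loops. The degree of the polynomial is very large, so the result concerns succinctness rather than practical compilation.

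## 1 Introduction

Complex Event Recognition (CER) systems look for patterns in streams of events. Users write these patterns in a declarative language, and engines often execute them as automata. To understand a CER language one therefore asks which automata it can describe, and how long the descriptions are.

Grez, Riveros, Ugarte and Vansummeren [5, 6] answered the first question for SO-CEL, a language whose variables bind sets of events. They considered *unary filters*, which test each event of a set separately. With such filters, SO-CEL captures Unary Complex Event Automata (UCEA) under the so-called ∗-semantics, and the extension SO-CEL+ captures all UCEA. The proofs in [5] eliminate states one by one and produce formulas of exponential size.

We study the second question. If an iteration of a Kleene closure could hand a value to its successor, then simulating an automaton would be easy. SO-CEL has no such mechanism. A filter above a closure sees only unions of sets, so it cannot even notice that an iteration has been repeated. Nevertheless, we show that the exponential blow-up disappears when a single binary filter is allowed. Our contributions are the following.

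- We translate every UCEA into a formula of polynomial size: into SO-CEL for the ∗-semantics, and into SO-CEL+ for the ordinary one. Besides the predicates of the automaton, the formula uses polynomially many auxiliary variables and the predicate "$X$ or $Y$ is empty". (Section 4.)
- We show that for SO-CEL neither the extra predicate nor deep nesting can be avoided. One $n$-state automaton requires exponential size under unary filters, and Kleene depth $n$ whatever predicates are allowed. (Section 4.)
- We prove the combinatorial theorem behind the translation. Suppose that concatenation adds costs, while a sequence of loops at one state costs only as much as its most expensive loop. Then every run over $n$ states has cost polynomial in $n$, regardless of its length. (Section 5.)

Section 2 illustrates the problem and Section 3 recalls the definitions. The longer proofs are in the appendix.

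**Related Work.** Ehrenfeucht and Zeiger [3] proved that converting automata to regular expressions requires exponential size. Gelade and Neven [4] and Gruber and Holzer [7] extended this to fixed alphabets; see [8] for a survey. Our lower bound for unary filters adapts these results and uses a separator argument in the spirit of [7]. Our depth bound adapts the classical star-height argument [2] to set predicates. We know of no earlier subexponential translation of automata into SO-CEL, under any predicates.

Regular expressions with variables have been studied outside CER. Parameterized expressions [1] fix their variables once for the whole word, whereas we need a new guess at each use of a closure. Schechner and Peterfreund [12] study what consecutive iterations share in GQL patterns, with a focus on expressibility.

Our decompositions resemble the factorization forests of Simon [13], with loops in the role of idempotents. A bound on their height is not enough here, because concatenation makes size exponential in height. The simplest strategy for building them leads to the recurrence of Kalai and Kleitman [10]. Fitting all decompositions into one template is related to the universal trees of Hrubeš, Wigderson and Yehudayoff [9]. Finally, our cost bound can be read as a statement about unions of ultrametrics, a topic studied by Mendel and Naor [11].

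## 2 Second-order Variables as Guessed States

Suppose that a truck moves among depots $1,\dots,n$, and that each move produces an event $E(\mathit{from},\mathit{to})$. We want all subsequences of the stream that form a round trip from depot 1. An automaton only needs to remember the current depot. We call this automaton $\mathcal W_n$.

Now consider a Kleene closure in a formula for this query. Repeating one of its iterations changes none of the sets of tuples that the filters inspect. Hence every iteration must be a closed walk, and all iterations in one use of the closure start at the same depot. We call this depot the *base*. With unary filters each closure has one fixed base, and this is the source of the exponential blow-up.

Let $\mathrm{EXCL}(X,Y)$ say that $X$ or $Y$ is empty. With this predicate, one closure can serve several bases.

**Example 1.** Let $E_{pq}$ be a formula for a single move from $p$ to $q$. The formula

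$$\big(((E_{12}\,;E_{21})\ \mathtt{IN}\ X)\ \mathtt{OR}\ ((E_{21}\,;E_{12})\ \mathtt{IN}\ Y)\big){+}\ \ \mathtt{FILTER}\ \mathrm{EXCL}(X,Y)$$

matches walks that shuttle between depots 1 and 2. The base can be either depot, but all iterations must agree on it.

How much is this freedom worth? Given a walk that visits $n$ depots, take its shortest prefix and its shortest suffix that visit more than $n/2$ depots. They share a depot, which we can use as a base. This suggests the recurrence $T(n)\le T(n-1)+2T(n/2)+O(1)$, whose solution is $n^{O(\log n)}$. To reach a polynomial we cannot pay $T(n/2)$ for every change of base. We must show that most changes are much cheaper.

## 3 Formulas and Automata

We follow the definitions of [5].

**Streams and complex events.** A stream $S$ is an infinite sequence of tuples, each having a relation name from a finite schema as its type. A complex event $C$ assigns a finite set of positions $C(A)$ to every variable $A$. Relation names are also variables. The support $\operatorname{supp}(C)$ is the union of the sets $C(A)$. We assume that fresh variables are always available.

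**SO-CEL.** An SO predicate is a relation over sets of tuples. For a set $\mathcal P$ of SO predicates, the formulas of SO-CEL$(\mathcal P)$ are

$$\varphi := R \mid \varphi\ \mathtt{IN}\ A \mid \varphi[A\to B] \mid \varphi\ \mathtt{FILTER}\ P(\bar A) \mid \varphi\ \mathtt{OR}\ \varphi \mid \varphi\,;\varphi \mid \varphi{+}$$

with $P\in\mathcal P$. For $i\le j$, a formula defines a set $[\![\varphi]\!](S,i,j)$ of complex events.

- The atom $R$ yields $R\mapsto\{j\}$ if $S[j]$ has type $R$.
- $\mathtt{IN}\ A$ sets $C(A)$ to $\operatorname{supp}(C)$. The renaming $[A\to B]$ moves all positions of $A$ into $B$.
- A filter keeps $C$ if the sets of tuples $\{S[k]\mid k\in C(A)\}$, for $A$ in $\bar A$, satisfy $P$. A conjunction of filters abbreviates nested filters.
- $\mathtt{OR}$ is union. The formula $\varphi\,;\psi$ yields $C_1\cup C_2$ for $C_1\in[\![\varphi]\!](S,i,k)$ and $C_2\in[\![\psi]\!](S,k+1,j)$. The formula $\varphi{+}$ sequences one or more copies of $\varphi$.

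The output at position $j$ is $[\![\varphi]\!]_j(S)=[\![\varphi]\!](S,0,j)$.

SO-CEL+ has four more operators. The formula $\varphi:\psi$ is like $\varphi\,;\psi$, but requires $k\in\operatorname{supp}(C_1)$ and $k+1\in\operatorname{supp}(C_2)$. The formula $\varphi\oplus$ iterates with "$:$". The projection $\pi_L$ empties all variables outside $L$. Finally, $\mathtt{START}$ requires $i\in\operatorname{supp}(C)$.

**Predicates.** A first-order (FO) predicate $P$ is a relation over tuples. Its extension $P^{\mathrm{SO}}$ holds of $(X_1,\dots,X_k)$ if $X_1\times\dots\times X_k\subseteq P$. A *unary filter* is one that uses the extension of a unary FO predicate.

The predicate EXCL is the extension of the empty binary predicate. It is also the conjunction of $P^{\mathrm{SO}}$ and $(\neg P)^{\mathrm{SO}}$ for any binary $P$. Thus it is available in every nonempty set of binary predicates closed under complement.

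**Automata.** Let $\mathcal U$ be a set of unary FO predicates. A UCEA $\mathcal A$ over $\mathcal U$ has finitely many states, some initial and some final, and finitely many transitions $(p,P,L,q)$. The guard $P$ is a conjunction of type tests and predicates from $\mathcal U$, and $L$ is a set of variables. A transition reads an event that satisfies $P$ and adds its position to each variable in $L$.

The set $[\![\mathcal A]\!]_j(S)$ contains the outputs of the accepting runs that read all of the positions $0,\dots,j$. Under the ∗-semantics $[\![\mathcal A]\!]^*_j(S)$, a run reads any increasing sequence of positions ending in $j$, but uses only transitions with $L\ne\emptyset$.

**Size.** The size of a formula is its number of symbols; subformulas are not shared. The size $|\mathcal A|$ counts the states, the relation names, and the symbols in the transitions. The *Kleene depth* of a formula is its maximum number of nested closures.

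## 4 The Succinctness of Binary Filters versus Unary Filters

Our main result is that EXCL makes both Kleene theorems of [5] polynomial.

**Theorem 2.** *Let $\mathcal U$ be a set of unary FO predicates and let $\mathcal P=\mathcal U^{\mathrm{SO}}\cup\{\mathrm{EXCL}\}$. From a UCEA $\mathcal A$ over $\mathcal U$ one can construct, in time polynomial in $|\mathcal A|$, formulas $\varphi$ in SO-CEL$(\mathcal P)$ and $\psi$ in SO-CEL+$(\mathcal P)$ such that*

$$[\![\varphi]\!]_j(S)=[\![\mathcal A]\!]^*_j(S)\qquad\text{and}\qquad[\![\psi]\!]_j(S)=[\![\mathcal A]\!]_j(S)$$

*for every $S$ and $j$. In particular, both formulas have polynomial size.*

The formulas use auxiliary variables, but these are empty in every output. As an application, consider the operator $\mathtt{AND}$, which intersects the outputs of two formulas. It is redundant under unary filters [5], and with EXCL it can be removed cheaply.

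**Corollary 3.** *For $\varphi_1,\varphi_2$ in SO-CEL$(\mathcal U^{\mathrm{SO}})$, the query $\varphi_1\ \mathtt{AND}\ \varphi_2$ has an equivalent formula of polynomial size in SO-CEL$(\mathcal U^{\mathrm{SO}}\cup\{\mathrm{EXCL}\})$.*

Indeed, the translation of [5] from formulas to automata under the ∗-semantics is polynomial. We take the product of the two automata, pairing transitions that have equal sets of variables, and apply Theorem 2.

We now turn to the limits of Theorem 2. Formally, $\mathcal W_n$ has states $1,\dots,n$, and state 1 is its only initial and final state. For all $p$ and $q$ it has the transition $(p,\ \mathit{from}=p\wedge\mathit{to}=q,\ \{E\},\ q)$. We read it under the ∗-semantics. The next bound is essentially that of [3], adapted to a language with filters.

**Proposition 4.** *Let $\mathcal U$ be any set of unary FO predicates and let $n\ge2$. Every formula in SO-CEL$(\mathcal U^{\mathrm{SO}})$ equivalent to $\mathcal W_n$ has size at least $(3/2)^{\lfloor n/2\rfloor}$.*

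Thus a predicate that never inspects an attribute reduces the size of this query from exponential to polynomial in $n$. One might hope that stronger predicates would also give flat formulas. This is not the case.

**Theorem 5.** *Let $\mathcal P$ be any set of SO predicates. Every formula in SO-CEL$(\mathcal P)$ equivalent to $\mathcal W_n$ has Kleene depth at least $n$.*

This explains why Theorem 2 needs a careful construction. The formula must have at least $n$ levels, so we cannot afford to duplicate its main subformula at each level.

## 5 On the Decomposition of Runs

In this section we ignore the events and keep only the states. A *run* is any word $w=w_0\cdots w_L$ over $n$ states, and $L$ is its length. For $x\le y$, the *factor* $[x,y]$ has length $y-x$. It is a *loop* if $w_x=w_y$.

### 5.1 The Cost of a Run

We define the *cost* $d(x,y)$ of a factor by induction. Put $d(x,x)=0$ and $d(x,x+1)=1$. For $y-x\ge2$, let $d(x,y)$ be the least of the following values over all $x<z<y$:

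- $d(x,z)+d(z,y)$;
- $\max\{d(x,z),d(z,y)\}$, provided that $w_x=w_z=w_y$.

The two rules reflect that a concatenation needs two subformulas, while loops at one state can reuse the body of a closure.

**Theorem 6.** *In every run over $n$ states, every factor has cost less than $2^{200}n^{7000}$.*

The proof does not construct a cheap decomposition. Instead, it shows that multiplying the cost by a large constant forces the diversity of states to grow by a constant factor. If the diversity stops growing, then all parts of the run contain nearly the same states, and most of these states recur close to many others at every scale. These recurrences allow changes of base at smaller and smaller prices, which eventually contradicts the assumed cost.

The theorem also has a geometric consequence. Mendel and Naor [11] bound the distortion of a union of two approximate ultrametrics. Iterating their bound gives $3^n-2$ for $n$ exact ultrametrics, and in this exact case we get a polynomial.

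**Corollary 7.** *A finite metric space that is a union of $n$ ultrametric subspaces embeds into an ultrametric with distortion at most $2^{200}n^{7000}$.*

To see this, let $r(a,b)$ be the least possible longest step in a chain of points from $a$ to $b$. Then $r$ is an ultrametric that does not exceed the given metric. Label each point of an optimal chain by a subspace containing it, which gives a run. By induction, the distance between the ends of any factor is at most $r(a,b)$ times its cost.

### 5.2 One Template for All Runs

Different runs have different decompositions, and a formula must accommodate all of them. A *template* is an expression

$$T := \bullet \mid T\,T \mid T^+ .$$

For $K\ge1$, we define when a template *$K$-matches* a factor $[x,y]$.

- The leaf $\bullet$ matches if $1\le y-x\le K$.
- $T\,T'$ matches if, for some $z$, $T$ matches $[x,z]$ and $T'$ matches $[z,y]$.
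- $T^+$ matches if there are positions $x=z_0\le\dots\le z_k=y$ with $k\ge1$, all carrying the same state, such that $T$ matches every $[z_{i-1},z_i]$.

**Theorem 8.** *Given $n$, one can construct in time polynomial in $n$ a template $T$ and a number $K$ bounded by a polynomial in $n$, such that $T$ $K$-matches the whole of every run over $n$ states of length greater than $K$.*

Theorem 2 follows by replacing each leaf with a formula for short paths, and using EXCL to make the states agree.

## 6 Conclusions

We have shown that one data-independent binary predicate, together with auxiliary variables, makes the translation from UCEA to second-order formulas polynomial. For SO-CEL, unary filters force exponential size, and no predicate avoids linear Kleene depth.

We made no attempt to optimize the degree, and its true value is open, already in Theorem 6. It would also be useful to know how many auxiliary variables a polynomial translation needs.

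## A Proofs of Section 4

### A.1 Proof of Theorem 2

We start with the ∗-semantics. Delete the transitions whose set of variables is empty. Split the others by relation name, dropping inconsistent type tests, so that each transition $t$ tests exactly one type $R_t$. If no transition remains, the unsatisfiable formula $R\ \mathtt{FILTER}\ \mathrm{EXCL}(R,R)$ suffices.

**Steps.** A *step* $s$ is a formula with one fresh variable $X_{s,t}$ for each transition $t$. It is the disjunction, over all $t$, of

$$\big(R_t\ \mathtt{FILTER}\ P_1^{\mathrm{SO}}(R_t)\wedge\dots\wedge P_k^{\mathrm{SO}}(R_t)\big)[R_t\to X_{s,t}]\ \mathtt{IN}\ A_1\cdots\mathtt{IN}\ A_r .$$

Here $P_1,\dots,P_k$ are the predicates in the guard of $t$, and $L_t=\{A_1,\dots,A_r\}$ is its set of variables. Every occurrence of a step below has its own fresh variables.

**Fragments.** We build *fragments* from steps. Each fragment $\alpha$ comes with two sets of steps, $\operatorname{first}(\alpha)$ and $\operatorname{last}(\alpha)$. Let $\operatorname{link}(\alpha,\alpha')$ be the conjunction of $\mathrm{EXCL}(X_{s,t},X_{s',t'})$ over all $s\in\operatorname{last}(\alpha)$, all $s'\in\operatorname{first}(\alpha')$, and all $t,t'$ such that the target of $t$ differs from the source of $t'$. The fragments are the following.

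- A step $s$, with both sets equal to $\{s\}$.
- $\alpha\ \mathtt{OR}\ \alpha'$, with the unions of the respective sets.
- $\alpha\circ\alpha'=(\alpha\,;\alpha')\ \mathtt{FILTER}\ \operatorname{link}(\alpha,\alpha')$, with the sets $\operatorname{first}(\alpha)$ and $\operatorname{last}(\alpha')$.
- $\alpha^\circ=(\alpha{+})\ \mathtt{FILTER}\ \operatorname{link}(\alpha,\alpha)$, with the sets of $\alpha$.

We claim that every output of a fragment $\alpha$ has three properties.

1. Each position of the support carries exactly the variables $L_t\cup\{X_{s,t}\}$, for one pair $(s,t)$, and its event satisfies the guard of $t$.
2. These transitions, in order, form a path of $\mathcal A$, say from $p$ to $q$.
3. Some position is marked by a step in $\operatorname{first}(\alpha)$, and all such positions have source $p$. Likewise, some position is marked by a step in $\operatorname{last}(\alpha)$, and all such positions have target $q$.

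This is clear for steps and for disjunctions. For $\alpha\circ\alpha'$, property 3 shows that the filter holds exactly when the first path ends where the second begins. For $\alpha^\circ$, it shows that the filter holds exactly when the end state of every iteration equals the start state of every iteration. This means that all iterations are loops at one state. In both cases the three properties are preserved.

**The formula.** Take $T$ and $K$ from Theorem 8 for the number of states of $\mathcal A$. Let $\alpha_\bullet$ be the disjunction, over $1\le k\le K$, of $k$ steps joined by $\circ$. It describes exactly the paths of length between 1 and $K$.

Obtain $\alpha_T$ from $T$ by replacing leaves with fresh copies of $\alpha_\bullet$, concatenation with $\circ$, and $(\cdot)^+$ with $(\cdot)^\circ$. By the above, $\alpha_T$ describes exactly the paths whose sequence of states is $K$-matched by $T$. Therefore $\alpha=\alpha_\bullet\ \mathtt{OR}\ \alpha_T$ describes all nonempty paths. It reads them along any increasing sequence of positions that ends at the current one.

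Next, add the filter $\mathrm{EXCL}(X_{s,t},X_{s,t})$, which forces $X_{s,t}$ to be empty, in two cases: when $s\in\operatorname{first}(\alpha)$ and the source of $t$ is not initial, and when $s\in\operatorname{last}(\alpha)$ and the target of $t$ is not final. By property 3, exactly the accepting paths remain. Finally, rename each $X_{s,t}$ to some variable in $L_t$. By property 1, this empties $X_{s,t}$ and changes nothing else. The result is $\varphi$.

**The ordinary semantics.** Here we keep the transitions with $L_t=\emptyset$, and use "$:$" and $\oplus$ in place of "$;$" and $+$. Every position that is read carries an auxiliary variable, so the fragments now describe paths read along consecutive positions. After the acceptance filters we apply $\mathtt{START}$, and instead of renaming we project onto the variables of $\mathcal A$. The result is $\psi$.

Each leaf contributes $O(K^2)$ steps, and each link has at most quadratically many filters in the number of variables. Thus both constructions take polynomial time. ∎

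### A.2 Proof of Proposition 4

We use the following terms in this proof and the next. Let $\varphi$ be equivalent to $\mathcal W_n$, and consider finite words of moves between the depots $1,\dots,n$. A word is *accepted* if, on a stream starting with it, $\varphi$ has an output whose support is the whole word. The accepted words are exactly the nonempty round trips from 1. In a derivation of such an output, each use of a subformula matches a contiguous subword. We call such a use an *instance*.

Suppose that $\varphi$ has only unary filters. The variables that a position carries at each node of the syntax tree are determined by the atom that matched it. Moreover, the filters test positions separately. Hence an instance of a node $\xi$ can be replaced by any other instance of $\xi$, taken from any accepted word, and the result is again accepted. It follows that all instances of $\xi$ have the same start depot and the same end depot. In particular, each atom matches at most one move.

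Say that a set $Z$ of atom occurrences *covers* a set $V$ of depots if every walk inside $V$ occurs in some accepted word, with a derivation that matches this occurrence using only atoms of $Z$. We prove by induction that then $|Z|\ge(3/2)^{\lfloor|V|/2\rfloor}$, whenever $|V|\ge2$. We always have $|Z|\ge2$, which settles $|V|\le3$.

Let $|V|\ge4$, and let $\xi$ be a lowest node with more than $|Z|/3$ atoms of $Z$ in its subtree. It splits $Z$ into the atoms $Z_1$ inside this subtree and the remaining atoms $Z_2$. Both sets have size at most $2|Z|/3$.

Let $V'$ be $V$ without the start and end depots of $\xi$, if $\xi$ has instances. A walk inside $V'$ cannot cross the boundary of an instance of $\xi$. So, when it is matched within $Z$, it is matched entirely within $Z_1$ or entirely within $Z_2$. One of these two sets must cover $V'$, since otherwise we could join their two counterexamples into one walk inside $V'$. The induction hypothesis now gives the bound.

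Finally, the set of all atoms covers $\{1,\dots,n\}$. ∎

### A.3 Proof of Theorem 5

Let $\varphi$ have size $s$, and consider an instance of a closure in an accepted word. Duplicate one of its iterations, together with its derivation. At every enclosing instance the sets of tuples are unchanged, so the new word is accepted. Hence the iteration is a closed walk. Consecutive iterations share an endpoint, so all iterations of this instance have the same base.

For a nonempty set $V$ of depots, we define walks $h_V$ and $g_V$ by induction. Let $h_V$ be a closed walk inside $V$ with at least two moves. If $|V|\ge2$, we require that it contains $g_{V\setminus\{u\}}$ for every $u\in V$. Let $g_V$ consist of $s$ copies of $h_V$.

We claim that a subformula with an instance containing $g_V$ has Kleene depth at least $|V|$. The instance is a concatenation of at most $s$ pieces, each matched by an atom or by an outermost closure. Some copy of $h_V$ lies within one piece. Since $h_V$ has at least two moves, this piece belongs to a closure. This proves the claim for $|V|=1$.

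If $|V|\ge2$, choose $u\in V$ such that the base of this piece is not in $V\setminus\{u\}$. Then $g_{V\setminus\{u\}}$ lies within a single iteration. By induction, the body of the closure has depth at least $|V|-1$, and the claim follows.

The walk $g_{\{1,\dots,n\}}$ extends to a round trip from 1, so $\varphi$ has depth at least $n$. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 6

Fix a run and put $\beta=2^{200}$. For $x\le z\le y$ we have $d(x,y)\le d(x,z)+d(z,y)$. If $w_x=w_z=w_y$, we also have $d(x,y)\le\max\{d(x,z),d(z,y)\}$. We only use these inequalities for positions in this order.

The *diameter* of an interval of positions is the largest $d(x,y)$ with $x\le y$ in the interval. It is an integer. The union of two adjacent intervals has diameter at most the sum of their diameters plus one. In particular, adding one position increases the diameter by at most one.

The numbers $8,16,32,\dots$ are called *scales*. The core of the proof is the following lemma.

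**Lemma 9.** *Let $D\ge1$ and let $B_1,\dots,B_m$ be consecutive intervals, called blocks, each of diameter at most $2D$. Let $\nu$ be a probability distribution on the states. Suppose that each block $B_c$ has a set $S_c$ of states of positive probability such that:*

1. *$\nu(S_c)\ge5/6$;*
2. *for every scale $i$, the set $S_c$ is partitioned into at most $4^i$ sets, called $i$-classes, and for every ordered pair $u,v$ in one $i$-class (including $u=v$) there are $x\le y$ in $B_c$ with $w_x=u$, $w_y=v$ and $d(x,y)\le D\beta^{-i}$.*

*Then $B_1\cup\dots\cup B_m$ has diameter less than $\beta D$.*

We first derive the theorem from the lemma, and then prove the lemma.

#### B.1.1 From large cost to many states

A *tree of order 0* is a position. A *tree of order $t+1$* is a pair of trees of order $t$, the first entirely before the second, that together lie in an interval of diameter at most $\beta^{t+1}$. For a tree $N$, let $\mu_N$ be the distribution of the state at a uniformly random leaf. Put $\kappa=0.98$, and let $\|\cdot\|$ be the Euclidean norm. A tree is *diverse* if each of its subtrees $N$, including itself, satisfies $\|\mu_N\|^2\le\kappa^{s}$, where $s$ is the order of $N$.

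We claim that every interval of diameter at least $\beta^t$ contains a diverse tree of order $t$. This implies the theorem. Indeed, every distribution on $n$ states has squared norm at least $1/n$. So $\kappa^t\ge1/n$, which gives $t\le35\log_2n$. The diameter of the run is therefore less than $\beta^{1+35\log_2n}=2^{200}n^{7000}$.

The claim is trivial for $t=0$. Assume it for $t$ and put $D=\beta^t$. Suppose that some interval of diameter at least $\beta D$ contains no diverse tree of order $t+1$. Shrink it to diameter exactly $\beta D$. Cut it from left to right into shortest intervals of diameter $D$, and attach any remainder to the last one. This gives blocks $B_1,\dots,B_m$, with $m\ge2$, whose diameters lie between $D$ and $2D$. Each $B_c$ contains a diverse tree $N_c$ of order $t$.

**The distribution $\nu$.** Put $f_c=\kappa^{-t/2}\mu_{N_c}$, so that $\|f_c\|\le1$. For $c>1$, the pair $(N_1,N_c)$ is a tree of order $t+1$ that is not diverse. Hence $\|f_1+f_c\|^2>4\kappa=3.92$. The parallelogram law and the triangle inequality give

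$$\|f_1-f_c\|<0.29\qquad\text{and}\qquad\|f_1\|>0.97 .$$

Define $\nu(u)=f_1(u)^2/\|f_1\|^2$.

**The sets $S_c$.** Let $i$ be a scale with $2i\le t$. A state $u$ *recurs at scale $i$* in $N_c$ if some node whose depth lies in $[i,2i)$ has $u$ below both of its children.

If $u$ does not recur, it occurs below at most $2^i$ of the $2^{2i}$ nodes $N$ of depth $2i$. By Cauchy–Schwarz,

$$\mu_{N_c}(u)^2=\Big(2^{-2i}\sum_N\mu_N(u)\Big)^2\le2^{-3i}\sum_N\mu_N(u)^2 .$$

Each of these nodes satisfies $\|\mu_N\|^2\le\kappa^{t-2i}$. So the sum of $f_c(u)^2$ over the states that do not recur at scale $i$ is at most $(2\kappa^2)^{-i}\le1.9^{-i}$. Summed over all scales, this is less than $0.08^2$.

Let $Z_c$ contain the states that are absent from $N_c$ or fail to recur at some scale $i$ with $2i\le t$. The restriction of $f_c$ to $Z_c$ has norm at most $0.08$. Therefore

$$\nu(Z_c)\le\Big(\frac{0.29+0.08}{0.97}\Big)^2<\frac16 .$$

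Let $S_c$ be the set of states of positive probability outside $Z_c$.

**The classes.** If $2i\le t$, choose for each state of $S_c$ a node witnessing its recurrence at scale $i$, and group the states by this node. There are fewer than $4^i$ such nodes. For $u,v$ in one class, take $u$ below the left child and $v$ below the right child. The cost between them is at most $\beta^{t-i}=D\beta^{-i}$. If $2i>t$, use singleton classes and $x=y$. There are at most $2^t<4^i$ of these.

Lemma 9 now says that the diameter is less than $\beta D$, a contradiction. ∎

#### B.1.2 Configurations

We turn to Lemma 9. Suppose that the diameter is at least $\beta D$. We identify blocks with their indices. For $a\le b$ and $u\in S_a\cap S_b$, define

$$d_u(a,b)=\max\{d(x,y)\mid x\in B_a,\ y\in B_b,\ x\le y,\ w_x=w_y=u\}.$$

If $a\le b\le c$ and $u\in S_a\cap S_b\cap S_c$, then

$$d_u(a,c)\le\max\{d_u(a,b),\,d_u(b,c)\}.\tag{1}$$

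Next, suppose that $a<a'<b'<b$, that $u\in S_a\cap S_b$, and that $u,v$ share an $i$-class both in $a'$ and in $b'$. Then

$$d_u(a,b)\le\max\{d_u(a,a'),\ d_v(a',b')+2D\beta^{-i},\ d_u(b',b)\}.\tag{2}$$

To see this, take a cheap factor from $u$ to $v$ in $B_{a'}$ and a cheap factor from $v$ to $u$ in $B_{b'}$. Cut at their two occurrences of $u$, and bound the middle loop by a sum of three costs. Inequality (2) is the change of base described in Section 5.

A *configuration* consists of:

- an interval $I$ of blocks, partitioned into consecutive *segments* $X_1,X_2,\dots$;
- a set $A(c)\subseteq S_c$ of *active* states for each $c\in I$;
- a number $\sigma$.

For an interval $J\subseteq I$, let $\rho(J)$ be the maximum of $\sigma$ and all values $d_u(a,b)$ with $a\le b$ in $J$ and $u\in A(a)\cap A(b)$. Conditions that mention a nonexistent segment are ignored. For $0<\theta\le1$ and $e,\Lambda>0$, the configuration has *parameters* $(\theta,e,\Lambda)$ if the following hold.

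- **(a)** $\rho(J)=\sigma$ whenever $J$ meets at most four segments.
- **(b)** For every $a\in I$ and every segment $X$, the states of $A(a)$ that are active nowhere in $X$ have probability at most $\theta/3$.
- **(c)** Let $a\in X_p$ and $b\in X_q$ with $q-p\ge4$, and let $u\in A(a)\cap A(b)$. Then there is $V\subseteq A(a)$ with $\nu(V)\ge\theta$ such that each $v\in V$ is active at some $a'\in X_{p+1}$ and $b'\in X_{q-1}$ satisfying $d_u(a,b)\le\max\{\sigma,\ d_v(a',b')+e\}$.
- **(d)** $\rho(I)\ge\sigma+\Lambda$.

Intuitively, (c) offers many new bases at price $e$, and (d) says that long loops are still more expensive than short ones.

There is a configuration with parameters $(1/2,\ 12D,\ \beta D/2)$. Take all blocks, make each block a segment, and put $A(c)=S_c$ and $\sigma=12D$. Any $k$ consecutive blocks have diameter at most $3kD$, which gives (a). Property (b) holds because $\nu(S_c)\ge5/6$.

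For (c), take $V=S_a\cap S_{a+1}\cap S_{b-1}$, so that $\nu(V)\ge1/2$. For every $v\in V$, and for all $x\in B_a$ and $y\in B_b$ whatever their states,

$$d(x,y)\le6D+d_v(a+1,b-1)+6D .$$

This proves (c). A pair of cost at least $\beta D$ lies in blocks with $b-a\ge4$. The same inequality then gives $\rho(I)\ge\beta D-12D$, and (d) follows.

**Lemma 10.** *In a configuration with parameters $(\theta,e,\Lambda)$, any adjacent intervals $J,J'\subseteq I$ satisfy $\rho(J\cup J')\le\max\{\rho(J),\rho(J')\}+e$.*

*Proof.* Let $J$ precede $J'$. It suffices to consider $a\in J$, $b\in J'$ and $u\in A(a)\cap A(b)$ with $d_u(a,b)>\sigma$. By (a), property (c) applies and gives a set $V$. Let $X_r$ contain the last block of $J$. By (b), some $v\in V$ is active somewhere in $X_{r-1}$ and somewhere in $X_{r+1}$. Take the blocks $a',b'$ that (c) provides for $v$.

List the blocks of $[a',b']$ where $v$ is active. Two successive ones lie both in $J$, both in $J'$, or both in $X_{r-1}\cup X_r\cup X_{r+1}$. By (1) and (a), we get $d_v(a',b')\le\max\{\rho(J),\rho(J')\}$. The inequality in (c) completes the proof. ∎

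#### B.1.3 Refining a configuration

The next lemma lowers the price of a change of base while keeping a positive gap in (d).

**Lemma 11.** *Suppose that a configuration has parameters $(\theta,e,\Lambda)$. Let $i$ be a scale, and let*

$$0<\theta'\le\theta/4^{i+1}\qquad\text{and}\qquad5e\le\Lambda'\le\Lambda\theta'^2/256 .$$

*Then some configuration has parameters $(\theta',\ 2D\beta^{-i},\ \Lambda')$.*

*Proof.* Throughout, $\rho$ refers to the given configuration.

**The new interval.** A *group* of a block $c$ is an intersection of $A(c)$ with an $i$-class of $c$ that has probability at least $2\theta'$. The states of $A(c)$ outside all groups have probability at most $2\cdot4^i\theta'$.

Let $G(J)$ be the set of pairs $(u,v)$ that share a group in some block of $J$, and put $\omega(J)=(\nu\times\nu)(G(J))$. Choose a nonempty interval $I'\subseteq I$ that maximizes

$$\rho(I')-\tfrac{\Lambda}{2}\,\omega(I'),$$

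and put $R=\rho(I')$. Comparing with $I$ and using $0\le\omega\le1$, we get $R\ge\sigma+\Lambda/2$. Hence $\tau=R-2\Lambda'$ is greater than $\sigma$.

**The new segments.** Cut $I'$ from left to right into shortest intervals with $\rho\ge\tau$, and attach any remainder to the last one. Call the resulting segments $Y_1,Y_2,\dots$.

A single block has $\rho=\sigma<\tau$. By Lemma 10, each shortest interval has $\rho\le\tau+e$, so every new segment has $\rho\le\tau+2e$. Put $\sigma'=\tau+4e$. Two more rounds of Lemma 10 show that

$$\rho(J)\le\sigma'\quad\text{if }J\subseteq I'\text{ meets at most four new segments.}\tag{3}$$

Since $5e\le\Lambda'$, we also have

$$R-e\ge\sigma'+\Lambda'.\tag{4}$$

**The new active states.** By the choice of $I'$, every new segment $Y$ satisfies

$$\omega(I')-\omega(Y)\le\frac{2(R-\rho(Y))}{\Lambda}\le\frac{4\Lambda'}{\Lambda}\le\frac{\theta'^2}{64}.$$

Call $u$ *weak* in $Y$ if the states $v$ with $(u,v)\in G(I')\setminus G(Y)$ have probability greater than $\theta'/4$. By Markov's inequality, the states that are weak in $Y$ have probability at most $\theta'/16$.

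For $c\in Y_p$, let $A'(c)$ contain the states that lie in a group of $c$ and are weak in none of $Y_{p-1},Y_p,Y_{p+1}$. Then $A'(c)\subseteq A(c)$ and

$$\nu(A(c)\setminus A'(c))\le2\cdot4^i\theta'+3\theta'/16.\tag{5}$$

We verify (a)–(d) for $I'$, the segments $Y_p$, the sets $A'(c)$ and the number $\sigma'$.

**Property (a).** This follows from (3), because $A'(c)\subseteq A(c)$.

**Property (b).** Let $u\in A'(a)$. Its partners in $G(I')$ have probability at least $2\theta'$. Suppose that $u$ is weak in none of $Y_{p-1},Y_p,Y_{p+1}$. Then it has a partner in $G(Y_p)$. So it lies in a group of some $c\in Y_p$, and hence in $A'(c)$. The excluded states have probability at most $3\theta'/16\le\theta'/3$.

**Property (c).** Let $a\in Y_p$ and $b\in Y_q$ with $q-p\ge4$, and let $u\in A'(a)\cap A'(b)$. Let $V$ contain the states $v$ in the group of $u$ at $a$ such that:

- $(u,v)\in G(Y_{p+1})\cap G(Y_{q-1})$;
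- $v$ is weak in none of $Y_{p-1},Y_p,Y_{p+1},Y_{p+2},Y_{q-2},Y_{q-1},Y_q$.

Since $u$ is weak in neither $Y_{p+1}$ nor $Y_{q-1}$,

$$\nu(V)\ge2\theta'-2\cdot\frac{\theta'}4-\frac{7\theta'}{16}\ge\theta'.$$

Given $v\in V$, choose $a'\in Y_{p+1}$ and $b'\in Y_{q-1}$ where $u$ and $v$ share a group. Then $v$ belongs to $A'(a)$, $A'(a')$ and $A'(b')$. Also, $u$ is active in the old sense at $a,a',b',b$. By (3), both $d_u(a,a')$ and $d_u(b',b)$ are at most $\sigma'$. Now (2) gives

$$d_u(a,b)\le\max\{\sigma',\ d_v(a',b')+2D\beta^{-i}\}.$$

**Property (d).** Since $R>\sigma$, there are $a\le b$ in $I'$ and $u\in A(a)\cap A(b)$ with $d_u(a,b)=R$. By the old property (a), the old property (c) applies. It gives $V\subseteq A(a)$ with $\nu(V)\ge\theta$. Let $a\in Y_p$ and $b\in Y_q$. By (3) and (4), we have $q-p\ge4$.

Choose $v\in V\cap A'(a)$ that lies in $A'(a'')$ for some $a''\in Y_{p+2}$, and in $A'(b'')$ for some $b''\in Y_{q-2}$. Such a state exists because, by (5) and the new property (b), the excluded probability is at most

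$$2\cdot4^i\theta'+\frac{3\theta'}{16}+\frac{2\theta'}3<4^{i+1}\theta'\le\theta .$$

If $p+2=q-2$, take $a''=b''$.

The old property (c) provides blocks $a',b'$ between $a$ and $b$, with $v\in A(a')\cap A(b')$ and $d_v(a',b')\ge R-e$. The interval $[a,a']$ meets only two old segments, so $\rho([a,a'])=\sigma<\tau$. It therefore contains no entire new segment, and so $a'\in Y_p\cup Y_{p+1}$. In the same way, $b'\in Y_{q-1}\cup Y_q$.

Thus $a'<a''\le b''<b'$. By (3), both $d_v(a',a'')$ and $d_v(b'',b')$ are at most $\sigma'$, which is less than $R-e$. By (1) and (4), we conclude that

$$d_v(a'',b'')\ge R-e\ge\sigma'+\Lambda'.$$

This proves (d). ∎

#### B.1.4 Proof of Lemma 9

For every scale $i$ there is a configuration with parameters

$$\theta_i=2^{-5i},\qquad e_i=2D\beta^{-i},\qquad\Lambda_i=\beta D\,2^{-22i}.$$

For $i=8$, apply Lemma 11 to the configuration of Section B.1.2. The conditions hold because $2^{-40}\le2^{-19}$ and $60D\le2^{24}D\le2^{111}D$.

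For $i\ge16$, apply Lemma 11 to the configuration for $i/2$. The conditions become

$$5i\ge\tfrac52i+2i+2,\qquad10\cdot2^{-100i}\le2^{200-22i},\qquad22i\ge11i+10i+8,$$

and all three hold.

There are finitely many states. So we can choose $i$ such that $\theta_i/3$ is smaller than every positive value of $\nu$. By (b), a state that is active anywhere is then active in every segment. Successive blocks where it is active lie in the same segment or in adjacent segments. By (a) and (1), this gives $\rho(I)=\sigma$, which contradicts (d). This proves Lemma 9, and with it Theorem 6. ∎

### B.2 Proof of Theorem 8

We first allow leaves to be skipped. *Loose matching* is defined like $K$-matching, except that $\bullet$ matches the factors of length 0 or 1. Note that every template loosely matches every factor of length 0.

**Lemma 12.** *For every $h\ge1$ one can construct, in time $2^{O(h)}$, a template $U_h$ with at most $10^h$ leaves that loosely matches every factor of cost less than $2^h$, in every run.*

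*Proof.* Call $[x,y]$ a *bundle* if $d(x,y)=\max\{d(x,z),d(z,y)\}$ for some $x<z<y$ with $w_x=w_z=w_y$. Two facts follow from the definition of cost, by induction on length.

1. Every factor of positive length splits into consecutive *items* whose costs add up to its cost. Each item has length 1 or is a bundle.
2. Every bundle splits into consecutive loops of positive length at one state. None of these loops is a bundle, and none costs more than the original bundle.

By these facts, $U_1=\bullet\,\bullet^+$ works. Suppose that $U_1,\dots,U_h$ are given. For $1\le\ell<2^h$, define $g(\ell)$ so that $2^{g(\ell)-1}$ is the largest power of two dividing $\ell$. Note that $g(\ell)\le h$. Put

$$H_0=U_hU_hU_h,\qquad H_\ell=U_{g(\ell)}\,(H_{\ell-1})^+\,U_{g(\ell)},\qquad U_{h+1}=U_h\,(H_{2^h-1})^+\,U_hU_h .$$

A loop matched by $H_{\ell-1}$ is also matched by $H_\ell$, using one iteration and empty sides.

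Call an item *heavy* if its cost is at least $2^h$. A heavy item is a bundle, and a factor of cost less than $2^{h+1}$ has at most one. If such a factor has none, then $H_0$ matches it. To see this, split it into the longest prefix of items of total cost less than $2^h$, the next item if there is one, and the rest. Each of the three parts costs less than $2^h$.

We show by induction on $\ell<2^h$ that $H_\ell$ matches every loop of cost at most $2^h+\ell$ that is not a bundle. If the loop has no heavy item, this follows from the two preceding observations. Otherwise it has other items as well, whose total cost $s$ satisfies $1\le s\le\ell$.

Let $2^{g-1}\le s<2^g$, and choose a multiple $\ell'$ of $2^{g-1}$ with $\ell-s<\ell'\le\ell$. Then $\ell'\ge1$ and $g(\ell')\ge g$. So $U_{g(\ell')}$ matches the parts on both sides of the heavy item. The heavy item costs at most

$$2^h+\ell-s\le2^h+\ell'-1 .$$

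By fact 2 and induction, $(H_{\ell'-1})^+$ matches it. Hence $H_{\ell'}$ matches the loop, and so does $H_\ell$.

Now take any factor of cost less than $2^{h+1}$. If it has no heavy item, the three outer copies of $U_h$ in $U_{h+1}$ match it. Otherwise $(H_{2^h-1})^+$ matches the heavy item, and copies of $U_h$ match its two sides.

Exactly $2^{h-g}$ values of $\ell$ have $g(\ell)=g$. The number of leaves of $U_{h+1}$ is therefore at most

$$6\cdot10^h+2\sum_{g=1}^h2^{h-g}\,10^g\le8.5\cdot10^h .$$

Each closure is applied to a leaf or to a concatenation, so the total size is linear in the number of leaves. ∎

SO-CEL has no empty pattern, and removing skipped leaves by case distinctions could cost an exponential factor. We avoid this by letting every skipped leaf consume a short loop.

**Lemma 13.** *Suppose that a template $U$ with $s$ leaves loosely matches the whole of every run over $n$ states. Put $M=2s+1$ and $K=2nM$. Then $\bullet\,U\,\bullet$ $K$-matches the whole of every run over $n$ states of length greater than $K$.*

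*Proof.* Let $w=w_0\cdots w_L$ with $L>K$. Divide the positions $1,\dots,L-1$ into $k\ge2$ windows of $nM$ positions, followed by fewer than $nM$ remaining positions. In window $j$, choose a state $v_j$ that occurs at least $M$ times.

Take a loose match of $U$ on the run $v_1\cdots v_k$. We may assume that a closure has no empty iteration, unless its own factor is empty, in which case it has exactly one. Then a subtemplate that matches an empty factor uses each of its leaves once.

Consider a subtemplate with $r$ leaves that matches a nonempty factor, and list its uses of leaves from left to right. By induction on the subtemplate, the list begins with at most $r$ empty uses, ends with at most $r$ empty uses, and has at most $2r$ consecutive empty uses anywhere.

For the whole of $U$, the endpoints of the uses of leaves thus form a sequence $1=b_0\le\dots\le b_N=k$. Its increments are 0 or 1, and each value occurs at most $M$ times. Replace the $r$-th copy of the value $j$ by the $r$-th occurrence of $v_j$ in window $j$.

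The new positions are strictly increasing, successive ones are at most $K$ apart, and all states are preserved. We therefore obtain a $K$-match of $U$ on a factor $[x,y]$ of $w$. Here $x$ lies in the first window and $y$ in the last, so $1\le x\le K$ and $1\le L-y\le K$. The two additional leaves match $[0,x]$ and $[y,L]$. ∎

To prove Theorem 8, put $h=\lceil200+7000\log_2n\rceil$. By Theorem 6 and Lemma 12, the template $U_h$ can be built in time polynomial in $n$, and it loosely matches every run over $n$ states. Lemma 13 then provides $T=\bullet\,U_h\,\bullet$ and $K$. ∎
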